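# Conic cutting surface algorithms with unmodified cuts: complexity without a condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known complexity bounds for analytic center algorithms with conic cuts either involve a condition number of the cuts or require the cuts to be weakened. We show that neither is necessary, answering a question of Mitchell and Basescu. Suppose the target set contains a ball of radius $\varepsilon$ and the initial set is a box or ball of diameter $D$ in $\mathbb R^m$. Suppose each oracle call returns at most $P$ strictly satisfiable central or deep cuts, with self-scaled or hyperbolic barriers of parameter at most $\Theta$. Then $O(mP\Theta(D/\varepsilon)^2\ln(D/\varepsilon))$ unmodified cuts suffice. The earlier bound for weakened cuts had the factor $P^3\Theta$, and our factor $P\Theta$ is optimal up to a logarithm. If every call contributes the same total barrier parameter, our bound on the number of calls is independent of $P$ and $\Theta$. We also give bounds free of condition numbers for other cones and for cuts that are only partly violated. In the latter case the algorithm can need a number of calls that is exponential in the size of the cuts.

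**Keywords:** Conic programming, semidefinite programming, analytic center, cutting plane methods, hyperbolic polynomials.

## 1 Introduction

Let $C\subseteq\mathbb R^m$ be a convex set that is accessible only through a separation oracle. The *convex feasibility problem* asks for a point of $C$. Throughout, $C$ lies in a known set of diameter at most $D$ and contains a ball of radius $\varepsilon$ around an unknown point $\hat y$.

A conic cutting surface algorithm describes an outer approximation of $C$ by constraints
$$A^*y\preceq_K c, \tag{1}$$
where $K$ is a convex cone. It calls the oracle at an approximate analytic center $\bar y$. If $\bar y\notin C$, it receives up to $P$ further constraints of this form, each having a barrier with parameter at most $\Theta$. We call a cut *central* if $c=A^*\bar y$, and *deep* if $c\preceq_K A^*\bar y$. Thus central cuts count as deep.

For linear cuts, the algorithm was analyzed by Nesterov [14] and by Goffin, Luo and Ye [5]. Multiple linear cuts were treated in [6, 23, 25], and the bound of Toh, Zhao and Sun [23] is linear in $P$. Semidefinite and second order cone cuts were studied by Oskoorouchi and Goffin [18, 19] and by Oskoorouchi and Mitchell [20]. Basescu and Mitchell [2] treated general self-scaled cones. The bounds in [2, 18, 19] contain a condition number of the cuts, over which the algorithm has no control.

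The closest earlier work is that of Mitchell and Basescu [12]. They weaken central cuts by selective Gram-Schmidt orthonormalization (SGSO). Their main result [12, Theorem 8] bounds the number of weakened cuts by
$$O^*(mP^3\Theta D^2/\varepsilon^2).$$
They leave open whether the condition number can be avoided without modifying the cuts.

We show that it can. For unmodified deep cuts in self-scaled or hyperbolicity cones, starting from a box or a ball, we prove that the *sum of the barrier parameters* of all the cuts is
$$O^*(mP\Theta D^2/\varepsilon^2).$$
This also bounds the number of cuts. If the cuts of every call have the same total parameter, there are $O^*(mD^2/\varepsilon^2)$ calls, however many cuts are returned and however large they are.

The earlier proofs bound the potential function separately from above and from below, measuring slacks against a fixed element of each cone. The condition number enters through that element. We bound the difference of the two potential values directly, and we measure each slack against the slack of the same cut at $\hat y$.

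This argument also covers a constraint that is violated without being deep, such as a linear matrix inequality whose slack at $\bar y$ is indefinite. Moving such a constraint to the central position may cut off points of $C$. If a fraction $\rho$ of the eigenvalues of the slacks are nonpositive at each call, our exponent of $D/\varepsilon$ is $2/\rho$. We show that an exponent of order $1/\rho$ is unavoidable.

All these results concern the algorithm that keeps every conic cut. Algorithms that use linear cuts and delete some of them achieve logarithmic dependence on $1/\varepsilon$ [1, 10, 24], and the optimal number of calls over all algorithms is given in [17]. We do not improve those bounds.

The algorithm is stated in §2, and a restart point for central cuts is constructed in §3. The estimates on barrier functions are in §4. Recovery of an approximate center after central cuts is treated in §5. The main theorem and its extensions are proved in §6, which does not depend on §3 or §5. Semidefinite and second order cone cuts, together with the lower bounds, are discussed in §7.

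### Notation

The closed Euclidean ball with center $y$ and radius $\delta$ is $B(y,\delta)$. For a positive semidefinite matrix $M$, let $\|u\|_M^2=u^TMu$. When a barrier $F$ is understood, $\|u\|_y=\|u\|_{\nabla^2F(y)}$. The symbol $O^*$ hides logarithmic factors. We abbreviate
$$\kappa:=D/\varepsilon\ge2 .$$
This ratio does not depend on the cuts. Standard facts about barriers, labeled (B1)–(B5), are listed in Appendix A.

## 2 The cutting surface algorithm

**Assumption 1** *The initial set $\Omega_0$ is open and convex, has diameter at most $D$, and has a self-concordant barrier $F_0$ with parameter $\vartheta_0$. Further, $B(\hat y,\varepsilon)\subseteq C\subseteq\bar\Omega_0$.*

The usual barriers have $\vartheta_0=2m$ for a box and $\vartheta_0\le2$ for a ball. The assumption implies that
$$\|y-\hat y\|\le D-\varepsilon\qquad\text{for all }y\in\Omega_0. \tag{2}$$

Except in Theorem 6, the cone $K$ of a cut is the hyperbolicity cone of a polynomial $p$ of some degree $n$. Its barrier is $f=-w\ln p$ for a weight $w\ge1$, and the parameter is $\vartheta=wn$. Every self-scaled barrier is, up to an additive constant, a sum of such terms [8], so the setting of [12] is included. The main example is the cone of positive semidefinite matrices with $p=\det$ and $w=1$. Eigenvalues for general $p$ are defined in Appendix A.

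The slack of the cut (1) is $s(y)=c-A^*y$, and we write $\phi(y)=f(s(y))$.

**Assumption 2** *Every cut has $s(y)\in K$ for all $y\in C$, and $s(y)\in\operatorname{int}K$ for at least one $y\in\mathbb R^m$.*

Without the second condition, $\phi$ would be infinite everywhere and there would be no analytic center. It follows that if a cut holds on a ball, then it holds strictly at the center of that ball. Indeed, the center is a proper convex combination of a strictly feasible point and a point of the ball.

The *violation* of a cut at $\bar y$ is
$$r=w\cdot(\text{number of nonpositive eigenvalues of }s(\bar y)).$$
Thus $r>0$ exactly when $s(\bar y)\notin\operatorname{int}K$, and $r=\vartheta$ exactly when the cut is deep.

Let $\bar\vartheta$ be an upper bound on the total parameter of the cuts from one call. One may take $\bar\vartheta=P\Theta$. Stage $t=1,2,\dots$ of the algorithm is as follows.

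1. Find $\bar y_t\in\Omega_{t-1}$ with
$$F_{t-1}(\bar y_t)\le\min F_{t-1}+\bar\vartheta. \tag{3}$$
2. Call the oracle at $\bar y_t$, and stop if $\bar y_t\in C$. Otherwise the oracle returns cuts with total parameter $\vartheta_t\le\bar\vartheta$ and total violation $r_t>0$.
3. Let $\phi_t$ be the sum of the functions $\phi$ of these cuts. Set $F_t=F_{t-1}+\phi_t$, and let $\Omega_t$ be its domain.

We write $y_t$ for the exact minimizer of $F_t$, and set
$$N_t=\vartheta_1+\dots+\vartheta_t,\qquad W_t=\vartheta_0+N_t.$$
Then $F_t$ is a self-concordant barrier with parameter $W_t$, and the first $t$ stages add at most $N_t$ cuts. We fix $\rho\in(0,1]$ such that
$$r_t\ge\rho\,\vartheta_t\qquad\text{for all }t.$$
For deep cuts we take $\rho=1$.

Condition (3) is weak. By [12, Theorem 5], it holds at the $\theta$-analytic centers of that paper whenever $\theta\le3/4$. Cuts produced by SGSO satisfy Assumption 2, by [12, Theorems 3 and 4]. Our global bounds therefore apply to the SGSO algorithm as well.

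## 3 Finding a new feasible point

In this section and in §5, the cuts of stage $t$ are central, with slacks $-A_i^*(y-\bar y_t)\in K_i$. We also assume that $\varepsilon$ is known and that the Newton decrement of $F_{t-1}$ at $\bar y_t$ is at most $1/9$.

Finding a direction that enters all of the unmodified cuts is itself a conic feasibility problem. It can be solved without calling the oracle for $C$.

**Lemma 1** *Let $\eta=1/(2\kappa\sqrt m)$. Given separation routines for the cones $K_i$, the ellipsoid method finds in $O(m^2\ln\kappa)$ iterations a vector $d$ such that $\|d\|\le1$ and $-A_i^*d'\in K_i$ for all $i$ and all $d'\in B(d,\eta)$.*

**Proof:** Let $u_1,\dots,u_m$ be the coordinate vectors, and consider the convex set
$$\{d:\ \|d\|\le1,\ \ -A_i^*(d\pm u_j/(2\kappa))\in K_i\ \text{ for all }i,j\}.$$
The cuts hold on $B(\hat y,\varepsilon)$. Together with (2), this shows that the set contains the ball of radius $1/(2\kappa)$ around $(\hat y-\bar y_t)/D$. The ellipsoid method therefore finds a point $d$ of the set in the stated number of iterations. The convex hull of the points $d\pm u_j/(2\kappa)$ contains $B(d,\eta)$. □

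**Theorem 1** *Let $\alpha=\varepsilon/(16W_t)$, $\delta=\alpha\eta$ and $y^+=\bar y_t+\alpha d$. Then $B(y^+,\delta)\subseteq\bar\Omega_t$ and $F_{t-1}(y^+)\le\min F_{t-1}+1$.*

**Proof:** All local norms here refer to $F_{t-1}$. For a unit vector $u$, apply (B4) at $y_{t-1}$ to the two points $\hat y\pm\varepsilon u$. This gives $\|u\|_{y_{t-1}}\le3W_t/\varepsilon$. By (B3), $\|\bar y_t-y_{t-1}\|_{\bar y_t}\le1/8$, so (B2) gives $\|u\|_{\bar y_t}\le4W_t/\varepsilon$.

Hence $\|\alpha d\|_{\bar y_t}\le1/4$, and $B(y^+,\delta)$ is within local distance $1/2$ of $\bar y_t$. This ball lies in $\Omega_{t-1}$ by (B2), and it satisfies the new cuts by Lemma 1. Finally, (B2) and (B3) give
$$F_{t-1}(y^+)-\min F_{t-1}\le\omega_*(1/9)+1/36+\omega_*(1/4)<1. \qquad\square$$

## 4 Potential function preliminaries

The first estimate is standard.

**Lemma 2** *Let $F$ be a self-concordant barrier with parameter $\vartheta$, and let the closure of its domain contain $B(z,\delta)$. For every $y$ in the domain,*
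$$\exp\frac{F(z)-F(y)}{\vartheta}\ \le\ 1-\frac{\langle\nabla F(z),y-z\rangle}{\vartheta}\ \le\ 1+\frac{\|y-z\|}{\delta}.$$

**Proof:** The first inequality is the tangent inequality at $z$ for the concave function $\exp(-F/\vartheta)$. It shows that the middle expression is positive whenever $\|y-z\|<\delta$. Hence $\|\nabla F(z)\|\le\vartheta/\delta$, which gives the second inequality. □

The next lemma takes the place of the condition number. It attaches a matrix $G_t$ to each stage. This one matrix bounds from below the curvature that the stage supplies at all later times, and it also controls the change in potential. It is used only in the analysis.

**Lemma 3** *Let $G_t=\kappa^{-2}\nabla^2\phi_t(\hat y)$. For every $y\in\Omega_t$ and every $\tau>0$,*
$$0\preceq G_t\preceq\vartheta_tD^{-2}I, \tag{4}$$
$$\nabla^2\phi_t(y)\succeq G_t, \tag{5}$$
$$\phi_t(\hat y)-\phi_t(y)\le\vartheta_t\ln\kappa+\frac\tau2\|y-\bar y_t\|_{G_t}^2-\frac{r_t}2(1+\ln\tau). \tag{6}$$

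**Proof:** All three statements are additive over cuts, so we consider one cut and drop the index $t$. Let $e=s(\hat y)\in\operatorname{int}K$. Take all eigenvalues $\lambda_1\le\dots\le\lambda_n$ with respect to this $e$. We use Lemma 5 of the appendix.

Since $e\pm A^*u\in K$ whenever $\|u\|\le\varepsilon$, the eigenvalues of $A^*u$ have absolute value at most $\|u\|/\varepsilon$ for every $u$. Therefore
$$\|u\|_G^2=\kappa^{-2}w\sum_j\lambda_j(A^*u)^2\le\vartheta\|u\|^2/D^2,$$
which is (4). By (2), the eigenvalues of $s(y)=e-A^*(y-\hat y)$ lie in $(0,\kappa]$. Lemma 5(iii) now gives (5).

Put $x_j=\lambda_j(s(y))/\kappa\in(0,1]$ and $k=r/w$. By Lemma 5(i), $\lambda_j(s(\bar y))\le0$ for $j\le k$. Lemma 5(ii) then gives
$$w\sum_{j\le k}x_j^2\le\kappa^{-2}w\sum_{j=1}^n\bigl(\lambda_j(s(y))-\lambda_j(s(\bar y))\bigr)^2\le\|y-\bar y\|_G^2 .$$
Also,
$$\phi(\hat y)-\phi(y)=w\sum_{j=1}^n\ln\lambda_j(s(y))\le\vartheta\ln\kappa+w\sum_{j\le k}\ln x_j .$$
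We obtain (6) by applying to each $x_j$ with $j\le k$ the inequality
$$\ln x\le\tfrac12(\tau x^2-1-\ln\tau). \tag{7}$$
□

## 5 Local convergence

We recenter using the path-following scheme of Dvurechensky and Nesterov [3, Theorem 6]. Let $F$ be self-concordant and let $\Gamma=F(y^+)-\min F$. Let $D_+$ be the diameter of $\{y:F(y)\le F(y^+)\}$ in the norm $\|\cdot\|_{y^+}$. Their result is that the scheme, started at $y^+$, reaches Newton decrement at most $1/2$ within
$$O\Bigl(1+\sqrt{\Gamma\ln\bigl(2+D_+(1+\Gamma)\bigr)}\Bigr) \tag{8}$$
Newton steps.

**Theorem 2** *Under the assumptions of §3, a point at which $F_t$ has Newton decrement at most $1/9$ can be found from $y^+$ in $O(\sqrt{\vartheta_t}\,\ln(mW_t\kappa))$ Newton steps. This point satisfies (3) for the next stage.*

**Proof:** We have $D/\delta=32\sqrt m\,W_t\kappa^2$. Theorem 1, and Lemma 2 applied to $\phi_t$, give
$$\Gamma=F_t(y^+)-F_t(y_t)\le1+\vartheta_t\ln(1+D/\delta).$$
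For each unit vector $u$, (B4) applies at $y^+$ to one of the points $y^+\pm\delta u$. Hence $D_+\le3W_tD/\delta$. Substituting in (8) gives the stated order. By (B3), a bounded number of further damped Newton steps reduces the decrement to $1/9$, and then (3) holds. □

By Theorem 3 below, the logarithm here is $O(\ln(m\vartheta_0\bar\vartheta\kappa))$. For comparison, the bound for $q$ weakened cuts in [12, Theorem 6] is $O(\vartheta_t\ln q)$. Ours has a better dependence on $\vartheta_t$, but it has a larger logarithm and needs the computation in Lemma 1.

## 6 Global convergence

The cuts are no longer assumed to be central. We follow the quantity
$$\Delta_t=F_t(\hat y)-F_t(y_t)\ge0 .$$
Lemma 2 and (2) give $\Delta_0\le\vartheta_0\ln\kappa$. Define
$$d_t=y_t-\bar y_t,\qquad E_t=F_{t-1}(y_t)-F_{t-1}(y_{t-1})\ge0.$$
Then $\Delta_t-\Delta_{t-1}=\phi_t(\hat y)-\phi_t(y_t)-E_t$. By (6), for every $\tau>0$,
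$$\Delta_t-\Delta_{t-1}\le\vartheta_t\ln\kappa+\frac\tau2\|d_t\|_{G_t}^2-\frac{r_t}2(1+\ln\tau)-E_t. \tag{9}$$

Suppose $\nabla^2F_{t-1}\succeq H\succeq0$ on $\Omega_{t-1}$. Since $y_{t-1}$ minimizes $F_{t-1}$, we have $\|y_t-y_{t-1}\|_H^2\le2E_t$. Similarly, (3) gives $\|\bar y_t-y_{t-1}\|_H^2\le2\bar\vartheta$. Therefore
$$\|d_t\|_H^2\le4E_t+4\bar\vartheta. \tag{10}$$

We sum (9) using a determinant argument of the kind introduced in [14, 5]. Comparing successive minimizers with a fixed point is familiar from the analysis of follow-the-leader algorithms [9]. For linear cuts in a volumetric method, a determinant evaluated at a comparison point is also used in [17].

**Proposition 1** *Suppose $T\ge1$ stages have added cuts, and let $x=N_T/(m\bar\vartheta)$. Then*
$$\frac{\rho x}{6\ln(1+x)}\le\kappa^{(2/\rho)(1+\vartheta_0/N_T)}. \tag{11}$$

**Proof:** We have $\|d_t\|_{G_t}>0$, since otherwise (9) fails as $\tau\to\infty$. Let $g_t=G_td_t/\|d_t\|_{G_t}$. Then $g_t^Td_t=\|d_t\|_{G_t}$. The Cauchy-Schwarz inequality gives $g_tg_t^T\preceq G_t$, and so $\|g_t\|^2\le\vartheta_t/D^2$. Define
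$$M_t=\bar\vartheta D^{-2}I+\sum_{j\le t}g_jg_j^T,\qquad\sigma_t=g_t^TM_t^{-1}g_t>0.$$
Then
$$\sigma_t=1-\frac{\det M_{t-1}}{\det M_t}\le\ln\frac{\det M_t}{\det M_{t-1}}.$$
Sum over $t$, and apply the arithmetic-geometric mean inequality to the eigenvalues of $M_T$. This gives
$$\sum_{t=1}^T\sigma_t\le m\ln(1+x). \tag{12}$$

By (5), we can use $H=\sum_{j<t}G_j$ in (10). We also have $M_t\preceq H+2\bar\vartheta D^{-2}I$ and $\|d_t\|\le D$. Hence
$$\|d_t\|_{G_t}^2=(g_t^Td_t)^2\le\sigma_t\|d_t\|_{M_t}^2\le\sigma_t(4E_t+6\bar\vartheta).$$
Take $\tau=r_t/(6\bar\vartheta\sigma_t)$ in (9). As $r_t\le\bar\vartheta$, the quadratic term there is at most $E_t/3+r_t/2$. It follows that
$$\Delta_t-\Delta_{t-1}\le\vartheta_t\ln\kappa+\frac{r_t}2\ln\frac{6\bar\vartheta\sigma_t}{r_t}.$$

Let $V=\sum_{t\le T}r_t$. Sum the last inequality, apply Jensen's inequality with weights $r_t/V$, and use (12):
$$0\le\Delta_T\le(\vartheta_0+N_T)\ln\kappa+\frac V2\ln\frac{6m\bar\vartheta\ln(1+x)}{V}.$$
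Thus
$$\frac{V}{6m\bar\vartheta\ln(1+x)}\le\kappa^{2(\vartheta_0+N_T)/V},$$
and (11) follows from $V\ge\rho N_T$. □

We can now prove the main result.

**Theorem 3** *Let Assumptions 1 and 2 hold, let the cuts have hyperbolic barriers, and let $r_t\ge\rho\vartheta_t$ at every stage. Put $Q=45\rho^{-1}(D/\varepsilon)^{2/\rho}$. Then the algorithm stops at a point of $C$, and the total parameter $N$ of all the added cuts satisfies*
$$N\le\max\bigl\{\rho^{-1}\vartheta_0\ln(D/\varepsilon),\ \ 2m\bar\vartheta\,Q\ln Q\bigr\}.$$

**Proof:** Suppose $N_T$ exceeds the first term. Then (11) gives
$$x/\ln(1+x)\le6\exp(2)\,\rho^{-1}\kappa^{2/\rho}\le Q.$$
The left side is strictly increasing in $x$. At $x=2Q\ln Q$ it is at least $Q$, because $1+2Q\ln Q\le Q^2$. Hence $x\le2Q\ln Q$. Each stage that does not stop increases $N_T$ by at least one, so the algorithm stops. □

**Corollary 1** *In Theorem 3, suppose the cuts are central or deep, and the initial set is a box or a ball with its usual barrier. Then the number of cuts, and even their total parameter, is*
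$$O\Bigl(mP\Theta\,\frac{D^2}{\varepsilon^2}\ln\frac D\varepsilon\Bigr).$$
*If $\vartheta_t=\bar\vartheta$ for all $t$, the number of oracle calls is $O(m(D/\varepsilon)^2\ln(D/\varepsilon))$.*

**Proof:** Take $\rho=1$ and $\vartheta_0\le2m$. For the first statement take $\bar\vartheta=P\Theta$. For the second, note that $N_T=T\bar\vartheta$. □

When $\bar\vartheta$ is known, the condition $\vartheta_t=\bar\vartheta$ can always be arranged by multiplying the weights of stage $t$ by $\bar\vartheta/\vartheta_t$. This changes no constraint.

The factor $m$ can be removed by giving the initial barrier a large weight. This extends to conic cuts the proximal idea of Nesterov [14].

**Theorem 4** *Suppose $C\subseteq B(0,R)$, and the cuts are deep and have hyperbolic barriers. Take $F_0(y)=-w_0\ln(4R^2-\|y\|^2)$ with $w_0=16\bar\vartheta R^2/\varepsilon^2$. Then $N\le16\bar\vartheta R^2/\varepsilon^2$.*

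**Proof:** Here $D=4R$, $w_0=\bar\vartheta\kappa^2$ and $\nabla^2F_0\succeq8w_0D^{-2}I$. By (4) and (10),
$$\|d_t\|_{G_t}^2\le\vartheta_t(E_t+\bar\vartheta)/(2w_0).$$
Taking $\tau=2\kappa^2$ in (9) gives $\Delta_t-\Delta_{t-1}\le-\frac12\vartheta_t\ln2$. The result follows from $\Delta_T\ge0$ and $\Delta_0\le w_0\ln(4/3)\le\frac12w_0\ln2$. □

If $\vartheta_t=\bar\vartheta$ for all $t$, this gives $O(R^2/\varepsilon^2)$ calls. No algorithm can improve that order when $m\ge R^2/\varepsilon^2$ [13, 17].

When $m$ is small, Theorem 3 can be sharpened by applying Proposition 1 repeatedly in different norms. We need this to obtain matching bounds in §7. Progress is measured by the volume of the largest inscribed ellipsoid, as in [22].

**Theorem 5** *Under the assumptions of Theorem 3, let $W^*=\max\{\vartheta_0,\ 36\rho^{-2}(12m)^{8/\rho}m\bar\vartheta\}$. Then*
$$N\le12\,W^*\exp\Bigl(6\sqrt{m\rho^{-1}\ln(D/\varepsilon)}\Bigr).$$

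**Proof:** Let $T$ be the last stage that adds cuts. We may assume $W_T\ge W^*$. Let $t_0\ge0$ be the first index with $W_{t_0}\ge W^*$. Let $t_{j+1}$ be the first index with $W_{t_{j+1}}\ge2W_{t_j}$, and let $t_J$ be the last of these indices that exists. Since $\vartheta_t\le\bar\vartheta\le W^*$,
$$2^jW^*\le W_{t_j}\le2\cdot3^jW^*,\qquad W_T<2W_{t_J}.$$

Let $U_t$ be the largest volume of an ellipsoid in $\bar\Omega_t$. Fix $j<J$, and put $a=t_j$, $b=t_{j+1}$ and $v_j=U_a/U_b$. Choose affine coordinates in which a largest ellipsoid in $\bar\Omega_b$ is $B(0,1)$.

For $y\in\Omega_a$, the set $\bar\Omega_a$ contains $(1-\frac1m)B(0,1)+\frac1m[0,y]$. This sum contains an ellipsoid with one semiaxis at least $\|y\|/(2m)$ and the others equal to $1-\frac1m$. Hence $v_j\ge\|y\|/(6m)$, and so $\Omega_a$ has diameter at most $12mv_j$.

The algorithm is affinely invariant. The only property of $B(\hat y,\varepsilon)$ used in Proposition 1 is that it lies in the closure of the last outer approximation. We may therefore apply the proposition to stages $a+1,\dots,b$, with initial barrier $F_a$ and the ball $B(0,1)$.

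The initial parameter is then $W_a$, and the added parameter is $W_b-W_a\ge W_a$. Using $\ln(1+x)\le\sqrt x$, we obtain
$$(12mv_j)^{4/\rho}\ge\frac\rho6\sqrt{\frac{W_a}{m\bar\vartheta}}\ge2^{j/2}(12m)^{4/\rho}.$$
Thus $v_j\ge2^{\rho j/8}$. On the other hand, $\prod_{j<J}v_j\le U_0/U_T\le\kappa^m$. So $\rho J(J-1)\ln2\le16m\ln\kappa$, which gives $J\le1+5\sqrt{m\rho^{-1}\ln\kappa}$. Substitute this in $W_T\le4\cdot3^JW^*$. □

Finally, hyperbolicity is not needed in order to remove the condition number.

**Theorem 6** *Let Assumptions 1 and 2 hold. Let the cuts use arbitrary proper cones, with logarithmically homogeneous self-concordant barriers of parameter at most $\Theta$.*

1. *If all cuts are deep, the bound of Theorem 3 holds with $\rho=1$ and with $D/\varepsilon$ replaced by $\sqrt\Theta\,D/\varepsilon$.*
2. *If each cut merely has $s(\bar y)\notin\operatorname{int}K$ at its query point $\bar y$, the bound holds with $\rho=1/\Theta$ and with $D/\varepsilon$ replaced by $(D/\varepsilon)^5$.*

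**Proof:** Hyperbolicity entered Theorem 3 only through Lemma 3. It suffices to find for each cut a matrix $G$ that satisfies (4) and (5), and satisfies (6) with the enlarged value of $\kappa$. We do this with $r=\vartheta$ in part 1 and with $r=1$ in part 2.

Let $\ell$ be an affine function that is positive on the domain of $\phi$ and has $\ell(\hat y)=1$ and $\ell(\bar y)\le0$. One exists by separation. Put $a=\nabla\ell$ and $G=\kappa^{-2}aa^T$.

We have $\|a\|\le1/\varepsilon$, which gives (4) and shows that $\ell\le\kappa$ on $\Omega_0$. By (B2), $\ell$ is positive on every Dikin ellipsoid of $\phi$. Hence
$$\nabla^2\phi(y)\succeq aa^T/\ell(y)^2, \tag{13}$$
which gives (5). Note also that $\ell(y)\le a^T(y-\bar y)\le\kappa\|y-\bar y\|_G$.

For part 1, choose $\ell(y)=1-\langle\nabla\phi(\hat y),y-\hat y\rangle/\vartheta$. By (B5) this equals $-\langle\nabla f(s(\hat y)),s(y)\rangle/\vartheta$, so it has the required properties. Lemma 2 gives
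$$\phi(\hat y)-\phi(y)\le\vartheta\ln\ell(y)\le\vartheta\ln(\sqrt\Theta\,\kappa)+\vartheta\ln\bigl(\|y-\bar y\|_G/\sqrt\vartheta\bigr).$$
Now apply (7).

For part 2, the function $h=\phi+\ln\ell$ is convex by (13). At $y'=(y+\hat y)/2$ we have $\ell(y')\ge1/2$, and Lemma 2 gives $\phi(y')\ge\phi(\hat y)-\vartheta\ln\kappa$. Hence
$$h(y)\ge2h(y')-h(\hat y)\ge\phi(\hat y)-2\vartheta\ln\kappa-\ln4 .$$
Since $\vartheta\ge1$ and $\kappa\ge2$, it follows that $\phi(\hat y)-\phi(y)\le5\vartheta\ln\kappa+\ln\|y-\bar y\|_G$. Apply (7) again. □

## 7 Application to SDP and SOCP

In this section all weights equal one, and $F_0$ is the usual barrier for a box or a ball.

### 7.1 Semidefinite programming

Suppose each call returns one central semidefinite cut of order at most $n$. The bound of [18] is $O^*(n^2m^3/(\mu^2\varepsilon^2))$, where $\mu$ is the condition number. Weakening the cuts removes $\mu$ [12, §7.1].

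For the unit box $D^2=m$, so Corollary 1 bounds the sum of the orders of the unmodified cuts by $O^*(nm^2/\varepsilon^2)$. If every cut has order $n$, there are $O^*(m^2/\varepsilon^2)$ cuts, independently of $n$. If the slack of each cut is only known to have one nonpositive eigenvalue, Theorem 3 applies with $\rho=1/n$.

We now turn to lower bounds. They use exact centers and diagonal cuts, so that the barrier separates over the coordinates. Let $H_\ell=\sum_{i\le\ell}1/i$.

**Lemma 4** *Let $h,M>0$ and $x_0>x_1>\dots>x_\ell>0$. Suppose that*
$$\frac M{x_i}\le\frac h{x_0-x_i}+\sum_{1\le j<i}\frac1{x_j-x_i},\qquad i=1,\dots,\ell. \tag{14}$$
*Then $\ln(x_0/x_\ell)\le(\sqrt h+\sqrt{\ell H_\ell})^2/M$.*

**Proof:** Put $u_i=\ln(x_0/x_i)$. Multiply (14) by $x_i$ and use $\exp(u)-1\ge u$ to get
$$M\le\frac h{u_i}+\sum_{1\le j<i}\frac1{u_i-u_j}.$$
Let $S=\sqrt h+\sqrt{\ell H_\ell}$, $\alpha=S\sqrt h/M$ and $\beta=S\sqrt{H_\ell/\ell}/M$. Suppose $i$ is the first index with $u_i>\alpha+\beta i$. Then $u_i-u_j>\beta(i-j)$ for $1\le j<i$. This gives $M<h/\alpha+H_\ell/\beta=M$, a contradiction. Hence $u_\ell\le\alpha+\beta\ell=S^2/M$. □

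We use the lemma in the following situation. A coordinate $x$ has at most $h$ upper bounds, the smallest being $x_0$. It then receives $\ell$ further upper bounds, placed at its successive center values $x_1,\dots,x_\ell$. Throughout, the barrier contains at least $M$ copies of $-\ln x$. The optimality conditions for these centers imply (14).

First we show that the factor $P\Theta$ in Corollary 1 is optimal up to a logarithm.

**Proposition 2** *Let $P\Theta\ge2$. There is an instance with $m=1$, $D=2$, $\varepsilon=1/8$ and only central cuts, on which the algorithm with exact centers adds at least a constant multiple of $P\Theta/\ln(P\Theta)$ cuts.*

**Proof:** Let $\Omega_0=(-1,1)$ and $C=[1/4,1/2]$. At the first center $0$, return $P$ copies of the cut $yI\succeq0$ of order $\Theta$. At each later center $\bar y>1/2$, return the cut $y\le\bar y$. Lemma 4 applies with $h=x_0=1$ and $M=P\Theta$. So the $\ell$th of the later centers can be the first one in $(0,1/2]$ only if $(1+\sqrt{\ell H_\ell})^2\ge P\Theta\ln2$. □

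Next we show that the exponent in Theorem 3 has to grow with $1/\rho$.

**Theorem 7** *Let $n\ge2$, $\varepsilon<1/4$, $L=\ln(1/(4\varepsilon))$, $\Omega_0=(0,1)^m$ and $C=[0,2\varepsilon]^m$. Run the algorithm with exact centers. Consider oracles that return one semidefinite cut of order $n$ per call, with violation $r=1$.*

1. *For every $m$, some such oracle forces at least $2^{\min\{(n-1)L/25,\ \sqrt{m(n-1)L}/5\}}$ calls.*
2. *Fix $n$ and $\gamma>0$. For all sufficiently small $\varepsilon$, some such oracle in a dimension $m=O(L)$ forces at least $(4\varepsilon)^{-(n-1)/(1+2\gamma)}/(1+\gamma)$ calls.*

**Proof:** Let $k=n-1$ and $j(i)=1+(i\bmod m)$. Divide the calls into blocks $i=0,\dots,J$ of lengths $\ell_i$, with $\ell_0=1$. During block $i$, the oracle answers $\bar y$ with
$$\operatorname{Diag}\bigl(\bar y_{j(i)}-y_{j(i)},\ y_{j(i+1)},\dots,y_{j(i+1)}\bigr)\succeq0,$$
where the last entry appears $k$ times. As long as $\bar y_{j(i)}>2\varepsilon$, the point $\bar y$ is outside $C$ and this cut satisfies Assumption 2.

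Define the *advance* of block $i$ as the decrease, during the block, in the logarithm of the smallest upper bound on coordinate $j(i)$. Block 0 has advance $\ln2$. All the answers are therefore legitimate if the advances of blocks $1,\dots,J$ total less than $L$ in each coordinate. For $i\ge1$, Lemma 4 applies to block $i$ with $M=k\ell_{i-1}$.

For part 1, take $\ell_i=2^i$ and $J=\lfloor\min\{kL/25,\sqrt{mkL}/5\}\rfloor$. We can use $h=2^i$, and we have $H_{\ell_i}\le i+1$. For $1\le i\le J$, the advance of block $i$ is at most
$$\frac{2(h+\ell_iH_{\ell_i})}{M}\le\frac{4(i+2)}k\le\frac{12J}k .$$
Each coordinate is used by at most $1+J/m$ of these blocks. Their total advance is at most $12(J+J^2/m)/k\le24L/25$. Hence the first $2^{J+1}-1$ calls fail, and at least $2^{J+1}$ calls are made.

For part 2, take
$$\ell_i=\lceil(1+\gamma)^i\rceil,\qquad J=\Bigl\lfloor\frac{kL}{(1+2\gamma)\ln(1+\gamma)}\Bigr\rfloor,\qquad m=J+2.$$
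Each block has its own coordinate, so $h=1$. The advance of block $i$ is at most
$$\frac{(1+\sqrt{\ell_iH_{\ell_i}})^2}{k\ell_{i-1}}=(1+\gamma+o(1))\frac{i\ln(1+\gamma)}k\qquad(i\to\infty).$$
For large $L$, this is less than $L$ for every $1\le i\le J$. The last block alone contains at least $(1+\gamma)^J$ calls, which gives the stated bound. □

Thus the exponent $2n$ supplied by Theorem 3 cannot be reduced below $n-1$. The logarithm of the worst case is determined up to a constant factor.

**Corollary 2** *Let $n\ge2$ and $L=\ln(1/(4\varepsilon))\ge n+\ln m$. Start from the unit box, and let each call return one semidefinite cut of order $n$ that satisfies Assumption 2 and has $r\ge1$. Then the logarithm of the worst-case number of calls lies between two absolute positive constant multiples of*
$$\min\{nL,\ \sqrt{mnL}\}.$$

**Proof:** The lower bound is part 1 of Theorem 7. For the upper bound, take $\rho=1/n$ and $\bar\vartheta=n$, and note that $\ln\kappa\le3L$. Theorem 3 gives $O(nL)$. Theorem 5 gives $O(n\ln(12m)+\sqrt{mnL})$, and $n\ln(12m)\le3n\sqrt m\le3\sqrt{mnL}$. □

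### 7.2 SOCP

A second order cone has the hyperbolic polynomial $s_0^2-\sum_{i\ge1}s_i^2$, so $\vartheta=2$. Start from the unit ball and allow up to $P$ central or deep cuts per call. Corollary 1 shows that $O(mP\varepsilon^{-2}\ln(2/\varepsilon))$ unmodified cuts suffice. For $P=1$, this removes the condition number from the bound of [19].

A violated second order cone constraint always has $r\ge\vartheta/2$. Hence arbitrary violated constraints can be added exactly as they are returned, and Theorem 3 bounds their number by $O(mP\varepsilon^{-4}\ln(2/\varepsilon))$.

## 8 Conclusions

Conic cuts do not have to be weakened to obtain a complexity bound free of condition numbers. For central and deep cuts with self-scaled or hyperbolic barriers, the bound for unmodified cuts is smaller by a factor $P^2$ than the earlier bound for weakened cuts, up to logarithms. It also controls the total barrier parameter and not just the number of cuts. For partly violated constraints, the fraction of nonpositive eigenvalues governs the exponent of $D/\varepsilon$.

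We have not determined the exact exponent for partly violated semidefinite cuts of order $n$, which lies between $n-1$ and $2n$. We do not know whether the extra factor $\Theta$ in part 1 of Theorem 6 is needed. Our count of Newton steps covers central cuts only, and SGSO retains the advantage of an explicit restart direction.

## A Appendix: Definitions

A *self-concordant barrier* with parameter $\vartheta\ge1$ is a $C^3$ convex function $F$ on an open convex set that tends to infinity at the boundary and satisfies
$$|\nabla^3F(y)[u,u,u]|\le2\|u\|_y^3,\qquad\langle\nabla F(y),u\rangle^2\le\vartheta\|u\|_y^2 .$$
When the Hessian is nonsingular, the *Newton decrement* at $y$ is $\nu=\|\nabla F(y)\|_{\nabla^2F(y)^{-1}}$. Let $\omega_*(\nu)=-\nu-\ln(1-\nu)$. The following facts can be found in [15, Chapter 4] and [16, 21].

- **(B1)** The function $\exp(-F/\vartheta)$ is concave. Parameters add under sums and are preserved under affine substitution.
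- **(B2)** If $\|u\|_y<1$, then $y+u$ is in the domain; these points form the *Dikin ellipsoid*. Moreover, $\|v\|_{y+u}\ge(1-\|u\|_y)\|v\|_y$ for all $v$, and $F(y+u)\le F(y)+\langle\nabla F(y),u\rangle+\omega_*(\|u\|_y)$.
- **(B3)** If $\nu<1$, then $F(y)-\min F\le\omega_*(\nu)$, and the minimizer is within distance $\nu/(1-\nu)$ of $y$ in $\|\cdot\|_y$. A damped Newton step reduces $F$ by at least $\nu-\ln(1+\nu)$.
- **(B4)** If $y'$ is in the closure of the domain and $\langle\nabla F(y),y'-y\rangle\ge0$, then $\|y'-y\|_y\le\vartheta+2\sqrt\vartheta\le3\vartheta$.
- **(B5)** A barrier $f$ for a cone $K$ is *logarithmically homogeneous* if $f(\tau s)=f(s)-\vartheta\ln\tau$ for $\tau>0$. In that case $-\nabla f(s)$ is in the dual cone and $\langle\nabla f(s),s\rangle=-\vartheta$.

A homogeneous polynomial $p$ of degree $n$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and, for every $u$, the polynomial $\lambda\mapsto p(\lambda e-u)$ has only real roots. These roots $\lambda_1(u)\le\dots\le\lambda_n(u)$ are the *eigenvalues* of $u$ with respect to $e$. They satisfy $p(u)=p(e)\prod_j\lambda_j(u)$.

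The *hyperbolicity cone* $K=\{u:\lambda_1(u)\ge0\}$ is convex. The polynomial $p$ is hyperbolic with respect to every point of $\operatorname{int}K$, with the same cone [4]. The function $-\ln p$ is a self-concordant barrier for $K$ with parameter $n$ [7].

The facts in the next lemma are known; for the Hessian comparison, see Güler [7]. We include a short derivation.

**Lemma 5** *Let $f=-w\ln p$, and take eigenvalues with respect to $e\in\operatorname{int}K$.*

*(i) The number of nonpositive eigenvalues of $u$ does not depend on $e$.*

*(ii) $\sum_j(\lambda_j(u)-\lambda_j(v))^2\le\sum_j\lambda_j(u-v)^2$.*

*(iii) $\nabla^2f(e)[v,v]=w\sum_j\lambda_j(v)^2$. If all eigenvalues of $u$ lie in $(0,\kappa]$, then $\nabla^2f(u)\succeq\kappa^{-2}\nabla^2f(e)$.*

**Proof:** Fix $u$ and $v$. By the Helton-Vinnikov theorem, in the form given by Lewis, Parrilo and Ramana [11], there are real symmetric $n\times n$ matrices $U$ and $V$ with
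$$p(\alpha e+\beta u+\gamma v)=p(e)\det(\alpha I+\beta U+\gamma V)\qquad\text{for all }\alpha,\beta,\gamma.$$
Thus $u$, $v$ and $u-v$ have the eigenvalues of $U$, $V$ and $U-V$. Part (ii) is then the Hoffman-Wielandt inequality.

For (i), take $v\in\operatorname{int}K$, so that $V\succ0$. The eigenvalues of $u$ with respect to $v$ are those of $V^{-1/2}UV^{-1/2}$, and Sylvester's law of inertia applies.

For (iii), choose an orthonormal basis in which $U$ is diagonal. Then
$$\nabla^2f(u)[v,v]=w\sum_{i,j}\frac{V_{ij}^2}{U_{ii}U_{jj}}\ge\kappa^{-2}w\operatorname{trace}(V^2)=\kappa^{-2}\nabla^2f(e)[v,v].\qquad\square$$
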